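\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{url}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\parent}{par}
\DeclareMathOperator{\mad}{mad}

\begin{document}

\title{Pseudo-scheduling along a Routing Tree:\\ Lower Bounds and Extremal Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A pseudo-schedule along a spanning tree assigns slots (colors) to the nodes
  of a radio network so that every tree link works in both directions.
  Joseph and DiPippo showed that $2\Delta$ colors suffice in a graph of degree
  $\Delta$ if the scheduler picks its own shortest path tree. For a prescribed
  tree, with the depths of neighboring nodes differing by at most $d-2$, they
  stated the bound $2d(\Delta-1)$.
  We show that the first bound is exactly optimal for shortest path routing.
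  For a prescribed tree and $\Delta\geq3$, the worst case lies between
  $4\Delta-6$ and $4\Delta-4$ if $d$ is unrestricted, is
  $4\Delta-2\sqrt{\Delta}+O(1)$ if $d=3$, and is
  $4\Delta-\Theta(\Delta^{\theta})$ with $\theta=2^{-\lfloor(d-1)/2\rfloor}$
  for every fixed $d\geq3$.
  Our examples also show that the bound $2d(\Delta-1)$ cannot always be met
  with the palettes of the $d$-band algorithm, for which it was stated.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Radios that share a channel have to take turns, since a receiver loses a
message whenever it or a second neighbor transmits at the same moment.
A periodic assignment of turns is a vertex coloring of the network, and the
number of colors is the length of the period. Keeping every link usable can
take a number of colors quadratic in the maximum degree $\Delta$.

Joseph and DiPippo~\cite{jd} proposed \emph{pseudo-scheduling}, which protects
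only enough links to keep the network connected, typically those of a routing
tree. They gave two algorithms. The \emph{twice-degree algorithm} selects a
shortest path tree and uses at most $2\Delta$ colors. The \emph{$d$-band
algorithm} accepts a tree from the user, together with a number $d$ such that
the depths of neighboring nodes differ by at most $d-2$. Its stated bound is
$2d(\Delta-1)$ colors. Their paper does not say how many colors either task
really requires in the worst case.

This paper takes up that question. For the first task the answer is exactly
$2\Delta$. For the second, let $F_d(\Delta)$ be the worst-case optimum, and let
$F_\infty(\Delta)$ be the same quantity with no restriction on the tree. We
prove that, for $\Delta\geq3$,
\[
  4\Delta-6\leq F_\infty(\Delta)\leq4\Delta-4
  \qquad\text{and}\qquad
  F_3(\Delta)=4\Delta-2\sqrt{\Delta}+O(1).
\]
The case $d=3$ is that of shortest path trees, so being handed such a tree,
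rather than choosing one, asymptotically doubles the worst case.

In particular, $d$ does not affect the leading term. Our main result is that it
governs the second term: for each fixed $d\geq3$, as $\Delta\to\infty$,
\begin{equation}
  \label{eq:main}
  F_d(\Delta)=4\Delta-\Theta(\Delta^{\theta}),
  \qquad \theta=2^{-\lfloor(d-1)/2\rfloor}.
\end{equation}
The possible saving is thus of order $\Delta^{1/2}$ for $d=3,4$, of order
$\Delta^{1/4}$ for $d=5,6$, of order $\Delta^{1/8}$ for $d=7,8$, and so on. The
lower bound is uniform in $d$, and shows that $4\Delta-O(1)$ colors can be
forced with $d=O(\log\log\Delta)$.

Terminology is fixed below, and \S\ref{sec:related} discusses earlier work.
Shortest path routing is treated in \S\ref{sec:twice} and unrestricted trees
in \S\ref{sec:circulant}. The case $d=3$ occupies \S\ref{sec:three}, which also
gives a 43-vertex counterexample to the guarantee stated for the $d$-band
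algorithm. We prove (\ref{eq:main}) in \S\ref{sec:dband} and list what remains
open in \S\ref{sec:conc}.

\subsection{Definitions}
\label{sec:intro:def}

An \emph{instance} $(G,T,r)$ consists of a finite, simple, connected graph $G$,
a spanning tree $T$, and a root $r$. Its \emph{degree} is the maximum degree of
$G$. We write $N_G[v]$ for the closed neighborhood of $v$, $\parent(v)$ for the
parent of $v\neq r$, and $\ell(v)=\dist_T(r,v)$ for the \emph{level} of $v$.
Edges of $G$ outside $T$ are \emph{chords}.

Following~\cite{jd}, an ordered pair $(u,v)$ of adjacent vertices is
\emph{nonconflicting} under a coloring if no other vertex of $N_G[v]$ has the
color of $u$. A directed path is nonconflicting if all its steps are. A
\emph{$T$-pseudo-schedule} is a coloring under which every edge of $T$ is
nonconflicting in both directions.

An instance is \emph{$d$-admissible} if $|\ell(u)-\ell(v)|\leq d-2$ for all
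$uv\in E(G)$; this is the inequality in \cite[Theorem~3]{jd}. An instance is
$3$-admissible exactly when $T$ is a shortest path tree. We define
$F_d(\Delta)$ as the least $k$ such that every $d$-admissible instance of
degree at most $\Delta$ has a $T$-pseudo-schedule with $k$ colors. Dropping
admissibility gives $F_\infty(\Delta)$.

Two distinct vertices \emph{clash} if one of them lies in $N_G[v]$ for some
tree neighbor $v$ of the other. The $T$-pseudo-schedules are precisely the
proper colorings of the \emph{clash graph} $\Gamma$ formed by these pairs. Put
\[
  I_1(x)=N_G[\parent(x)]-\{x\},\qquad
  I_2(x)=\{\parent(v) : v\neq r,\ vx\text{ is a chord}\},
\]
with $I_1(r)=\emptyset$, and let $I(x)=I_1(x)\cup I_2(x)$. Then
\begin{equation}
  \label{eq:orient}
  xy\in E(\Gamma)\quad\Longrightarrow\quad y\in I(x)\ \text{ or }\ x\in I(y).
\end{equation}
Indeed, let $xv\in E(T)$ and $y\in N_G[v]-\{x\}$. If $v=\parent(x)$, then
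$y\in I_1(x)$. Otherwise $x=\parent(v)$. Then either $vy$ is a chord and
$x\in I_2(y)$, or $y$ is $v$ or a child of $v$, and $x\in I_1(y)$.

In our examples, an \emph{antenna} of $y$ is a child of $y$ added as a leaf of
$T$. A chord from $x$ to an antenna of $y$ makes $x$ and $y$ clash without
raising the degree of $y$.

Finally, $\chi$, $\omega$ and $\mad$ denote chromatic number, clique number and
maximum average degree over subgraphs. We use the \emph{greedy
bound}~\cite{sw}: if every nonempty subgraph has a vertex of degree at most
$a$, then $\chi\leq a+1$.

\section{Related Work}
\label{sec:related}

Protecting all links amounts to distance-2 coloring, studied by
McCormick~\cite{mccormick}. Pseudo-scheduling comes from~\cite{jd} and Joseph's
dissertation~\cite{joseph}. Our comparisons are with the statements
in~\cite{jd}, and we know of no published improvement for either of the two
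tasks above. The lower bound in \cite[Theorem~4]{jd} concerns the palettes of
the $d$-band algorithm, not arbitrary schedules. For the latter, the evident
lower bound is $\Delta+1$, from a star.

Several neighboring models also protect a chosen set of edges. Gebremedhin,
Manne and Pothen~\cite{gmp} use restricted forms of distance-2 coloring to
compute selected entries of derivative matrices. Bensmail et al.~\cite{bbchr}
give bounds and hardness results for scheduling the links of a directed
backbone, and Halld\'orsson et al.~\cite{hkmt} choose a spanning tree together
with a schedule of its links. In our setting one slot per node must serve its
parent and all its children.

We borrow some standard ideas. Observation~(\ref{eq:orient}) is in the spirit
of the augmentations of bounded-degree orientations of Ne\v{s}et\v{r}il and
Ossona de Mendez~\cite{no}. The main construction is completed with Hakimi's
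orientation criterion~\cite{hakimi}. The one deep result we need is the
following, which is used only for the upper bound in~(\ref{eq:main}).

\begin{theorem}[Kelly and Postle~\cite{kp}]
  \label{thm:kp}
  There is $\varepsilon\in(0,1)$ such that every graph $\Gamma$ with
  $\omega(\Gamma)\leq\mad(\Gamma)-\log^{10}\mad(\Gamma)$ has list chromatic
  number, and hence chromatic number, at most
  $\lceil(1-\varepsilon)(\mad(\Gamma)+1)+\varepsilon\omega(\Gamma)\rceil$.
\end{theorem}

\section{Twice-Degree Example}
\label{sec:twice}

The freedom to choose a shortest path tree is worth nothing when there is only
one. For $\Delta\geq2$, build a graph $G_\Delta$ on $3\Delta-1$ vertices as
follows. The root $r$ has children $a_0,\dots,a_{\Delta-1}$. The vertex $a_0$
has children $b_1,\dots,b_{\Delta-1}$, and each $a_i$ with $i\geq1$ has one
antenna $a_i'$. Add all chords $a_i'b_j$. The degree of $G_\Delta$ is $\Delta$,
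and $G_2$ is the 5-cycle.

\subsection{Analysis}

\begin{theorem}
  \label{thm:twice}
  Suppose that $G_\Delta$ is colored so that every vertex has a nonconflicting
  shortest path to $r$ and a nonconflicting shortest path from $r$. Then at
  least $2\Delta$ colors are used.
\end{theorem}

\begin{proof}
  All chords lie within level 2, so the paths of the tree $T$ just described
  are the only shortest paths to $r$. The coloring is therefore a
  $T$-pseudo-schedule. The vertices $r,a_0,\dots,a_{\Delta-1}$ are pairwise
  within tree distance two, so they clash. The same holds for
  $r,a_0,b_1,\dots,b_{\Delta-1}$. For $i\geq1$, the chord $a_i'b_j$ makes $a_i$
  clash with $b_j$. Thus $r$, the $a_i$ and the $b_j$ form a clique of size
  $2\Delta$ in $\Gamma$. \qed
\end{proof}

By \cite[\S3]{jd}, the twice-degree algorithm provides such paths in every
graph of degree $\Delta$ with at most $2\Delta$ colors. Its worst-case bound
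therefore cannot be lowered for any $\Delta\geq2$ without allowing longer
routes.

\section{Circulant Example}
\label{sec:circulant}

From now on the tree is prescribed. Let $\Delta\geq3$ and $m=4\Delta-5$. Take
vertices $x_i,h_i$ for $i\in\mathbb{Z}_m$, and join $h_i$ to $x_i$ and to
$x_{i+1},x_{i+3},\dots,x_{i+2\Delta-3}$. This graph is bipartite and
$\Delta$-regular. Let $T$ be the Hamiltonian path
$x_0h_0x_1h_1\cdots x_{m-1}h_{m-1}$, rooted at $x_0$.

\subsection{Analysis}

No instance needs more than two colors beyond what this one needs.

\begin{theorem}
  \label{thm:all}
  Let $\Delta\geq3$. Every instance of degree at most $\Delta$ satisfies
  $\mad(\Gamma)<4\Delta-4$, and
  $4\Delta-6\leq F_\infty(\Delta)\leq4\Delta-4$.
\end{theorem}

\begin{proof}
  In the example, each $x_i$ with $i\neq0$ has tree neighbors $h_{i-1}$ and
  $h_i$. It therefore clashes with $x_{i+1},x_{i+2},\dots,x_{i+2\Delta-3}$.
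  Since $2\Delta-3=(m-1)/2$, the $4\Delta-6$ vertices $x_1,\dots,x_{m-1}$ clash
  pairwise.

  Now take any instance and any set $S$ of $n\geq1$ vertices. Let $\tau_v$ and
  $\nu_v$ count the tree edges and the chords from a vertex $v$ to $S$. A
  clashing pair is a tree edge, or the ends of a two-edge path containing a
  tree edge. Writing $e_H(S)$ for the number of edges of $H$ inside $S$, we get
  \[
    e_\Gamma(S)\leq e_T(S)+\sum_{v\in V(G)}
      \left(\binom{\tau_v}{2}+\tau_v\nu_v\right).
  \]
  The term for $v$ is at most $\nu_v+(\Delta-1)\max(\tau_v-1,0)$. This is clear
  if $\tau_v\leq1$, and otherwise follows from
  $\tau_v/2+\nu_v\leq\Delta-\tau_v/2\leq\Delta-1$.

  The graph $\Gamma$ does not depend on the root, so we may assume $r\in S$.
  Then $\max(\tau_v-1,0)$ is at most the number of children of $v$ in $S$, and
  these numbers sum to $n-1$. Next, $e_T(S)+\sum_v\nu_v$ equals
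  $\sum_{x\in S}\deg_G(x)$ minus the number of tree edges meeting $S$, and at
  least $n-1$ tree edges meet $S$. Hence
  \[
    e_\Gamma(S)\leq\Delta n-(n-1)+(\Delta-1)(n-1)=2(\Delta-1)n-(\Delta-2).
  \]
  So $\mad(\Gamma)<4\Delta-4$. Every nonempty subgraph thus has a vertex of
  degree at most $4\Delta-5$, and the greedy bound applies. \qed
\end{proof}

\section{Three-Band Example}
\label{sec:three}

A Hamiltonian path is an unlikely routing tree, but a shortest path tree of
height four can be nearly as bad. Choose integers $q\geq g\geq1$, put
$k^-=\lfloor q/g\rfloor$ and $k^+=\lceil q/g\rceil$, and choose an integer $z$
with $0\leq z\leq\lfloor k^-/2\rfloor$.

The root has children $u_1,\dots,u_g$, and each $u_j$ has four children
$h_{i,j}$, $i\in\mathbb{Z}_4$. For each $i$, split a set $B_i$ of $q$ new
vertices into groups $B_{i,1},\dots,B_{i,g}$ of size $k^-$ or $k^+$. The members
of $B_{i,j}$ are the children of $h_{i,j}$. Each $y\in B=\bigcup_iB_i$ has one
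antenna $y'$. Fix subsets $Z_{i,j}\subseteq B_{i,j}$ of size $z$, and add three
kinds of chords.
\begin{enumerate}
\item Join $h_{i,j}$ to all of $B_{i+1}-Z_{i+1,j}$.
\item Join each $x\in B_{i,j}$ to $y'$ for all $y\in Z_{i+1,j}$.
\item Form the graph on $B$ whose edges are the pairs of nonsiblings inside
  $B_0\cup B_2$ or inside $B_1\cup B_3$. Orient it so that indegree and
  outdegree differ by at most one at every vertex. For each arc $x\to y$, join
  $x$ to $y'$.
\end{enumerate}
All edges join consecutive levels, so the instance is $3$-admissible.

\subsection{Analysis}

\begin{lemma}
  \label{lem:three}
  The $4q+g$ vertices of $B\cup\{u_1,\dots,u_g\}$ clash pairwise, and the
  degree of the instance is at most
  \[
    \max\{5,\ 1+k^++q-z,\ 2+g+z+q-\lfloor k^-/2\rfloor\}.
  \]
\end{lemma}

\begin{proof}
  Siblings clash; in particular, the $u_j$ do. Steps 1 and 2 make all of $B_i$
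  clash with all of $B_{i+1}$, and step 3 handles the remaining pairs in $B$.
  Each $y\in B_{i+1}$ is adjacent to $h_{i,j}$ or is a child of $h_{i+1,j}$, so
  it clashes with $u_j$.

  The indegrees and outdegrees in step 3 are at most
  $\lceil(2q-k^-)/2\rceil=q-\lfloor k^-/2\rfloor$. So the third term bounds the
  degrees in $B$, as well as that of $r$. The second bounds the degrees of the
  $h_{i,j}$ and, since $z\leq\lfloor k^-/2\rfloor$, of the antennas. Each $u_j$
  has degree 5. \qed
\end{proof}

\begin{theorem}
  \label{thm:three}
  We have $F_3(\Delta)\leq4\Delta-2\sqrt{\Delta}$ for $\Delta\geq3$, and
  $F_3(\Delta)>4\Delta-2\sqrt{\Delta}-17$ for $\Delta\geq50$.
\end{theorem}

\begin{proof}
  For the lower bound, take $g=\lceil\sqrt{\Delta}\rceil\geq8$,
  $z=\lfloor g/4\rfloor-2$ and $q=\Delta-g-1+z$. Then $g^2-3g<q\leq g^2$, so
  $k^+\leq g$ and $\lfloor k^-/2\rfloor\geq g/2-2\geq2z+2$. By
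  Lemma~\ref{lem:three} the degree is at most $\Delta$. Since $4z\geq g-11$,
  \begin{equation}
    \label{eq:level}
    4q\geq4\Delta-3g-15.
  \end{equation}
  The clique thus has at least $4\Delta-2g-15>4\Delta-2\sqrt{\Delta}-17$
  vertices.

  For the upper bound, take a $3$-admissible instance and a nonempty vertex set
  $S\neq\{r\}$. Let $X$ consist of the vertices of $S$ on its deepest level
  $L$. We bound the sum of their degrees in $\Gamma[S]$.

  For $x\in X$ we have $|I(x)|\leq2\Delta-1$, and $I(x)$ contains the siblings
  of $x$. By admissibility, no member of $I(y)$ is deeper than $y$. Hence,
  by~(\ref{eq:orient}), any neighbor $y\in S-I(x)$ of $x$ in $\Gamma$ lies in
  $X$, is not a sibling of $x$, and satisfies $x\in I(y)$. It remains to count
  such pairs $(x,y)$.

  Let $v$ range over the parents of vertices of $X$. Suppose $v$ has $k_v\geq1$
  children in $X$ and $a_v\leq\Delta-k_v$ chords to $X$. At most $\sum_vk_va_v$
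  of our pairs have $x\in I_1(y)$. Each pair with $x\in I_2(y)$ uses its own
  chord from $X$ to level $L+1$, and there are at most
  $(\Delta-1)|X|-\sum_va_v$ such chords. The degree sum is therefore at most
  \[
    (3\Delta-2)|X|+\sum_v(k_v-1)(\Delta-k_v)
    \leq(4\Delta-1-2\sqrt{\Delta})|X|,
  \]
  because $(k-1)(\Delta-k)=k(\Delta+1)-(k^2+\Delta)\leq
  k(\Delta+1-2\sqrt{\Delta})$. The greedy bound finishes the proof. \qed
\end{proof}

The example also bears on the $d$-band algorithm itself. Call a coloring by
nonnegative integers \emph{$d$-banded} if the color of each $v$ is congruent to
$\ell(v)$ modulo $d$, and call its largest color plus one its \emph{length}.
The algorithm's palettes make its output $d$-banded. Theorems 3 and 4
of~\cite{jd} assert that, on a $d$-admissible instance of degree $\Delta\geq2$
and height at least $d-1$, this output is a $T$-pseudo-schedule of length at
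most $2d(\Delta-1)$. These assertions cannot both hold.

\begin{corollary}
  \label{cor:banded}
  Let $d\geq3$ and $\Delta\geq50$. There is a $3$-admissible instance of degree
  at most $\Delta$ and height at least $d$ on which every $d$-banded
  $T$-pseudo-schedule has length greater than
  $d(4\Delta-3\sqrt{\Delta}-19)>2d(\Delta-1)$. Conversely, every instance of
  degree at most $\Delta$ has a $d$-banded $T$-pseudo-schedule of length at most
  $4d(\Delta-1)$.
\end{corollary}

\begin{proof}
  Take the instance from Theorem~\ref{thm:three} and hang it from the end of a
  path to obtain the required height. The $4q$ vertices of $B$ share a level
  and clash pairwise, so the length is at least $d(4q-1)+1$. Now
  apply~(\ref{eq:level}). For the converse, take a schedule $s$ with colors
  $0,\dots,4\Delta-5$ from Theorem~\ref{thm:all}, and give $v$ the color
  $d\,s(v)+(\ell(v)\bmod d)$. \qed
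\end{proof}

A small counterexample is given by $(q,g,z)=(4,2,0)$. It has 43 vertices,
degree 7 and height 4, and level 3 holds 16 pairwise clashing vertices. With
$d=3$ the length is at least 46, whereas $2d(\Delta-1)=36$.

The count in the proof of \cite[Theorem~4]{jd} includes the members of $I(v)$
on the level of $v$, but omits the vertices $w$ with $v\in I(w)$. When the
dependencies are cyclic, some of those may be colored before $v$.

\section{d-Band Example}
\label{sec:dband}

We now use more levels to get closer to $4\Delta$. The clique will be held
together by outside vertices called \emph{hubs}, like the $h_{i,j}$ above.
Informally, a hub with $k$ children in the clique wastes on the order of $k^2$
potential clashes, and a hub whose parent is outside the clique wastes about
$\Delta$ more. Stacking layers of hubs keeps both kinds of waste small.

Let $t\geq1$ and $\kappa=\Delta^{2^{-t}}$, so that $\Delta\geq\kappa^2$. Assume
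$\kappa\geq\kappa_0$, where $\kappa_0$ is a sufficiently large absolute
constant. The notation $o(\cdot)$ refers to $\kappa\to\infty$ and is uniform
in $t$.

\paragraph{Sizes.}
Put $\mu_j=2^{-j}\Delta\kappa^{1-2^j}$ for $0\leq j\leq t$. Then
$\mu_0=\Delta$, $\mu_t=2^{-t}\kappa$, and for $0\leq j<t$,
\begin{equation}
  \label{eq:mu}
  \mu_j\geq1,\qquad
  \frac{\mu_j}{\mu_{j+1}}=2\kappa^{2^j}\leq2\sqrt{\Delta},\qquad
  \frac{\mu_j^2}{\mu_{j+1}}=2^{1-j}\kappa\Delta.
\end{equation}
Let $m_j=\lceil\mu_j\rceil$ for $1\leq j\leq t$. We have $m_t\leq\kappa$ and
$m_1+\dots+m_t\leq2\Delta/\kappa+\kappa=o(\Delta)$. Let $m_0$ be the largest
integer for which
\[
  n=3(m_0+\dots+m_{t-1})\leq4\Delta-100\kappa.
\]
Then $m_0=(4/3-o(1))\Delta$, the $m_j$ are nonincreasing, and $m_j\leq2\mu_j$
for $0\leq j<t$. Both $m_1\geq\kappa/2$ and $m_0/m_1$ tend to infinity.

\paragraph{The tree.}
Build three forests, indexed by $i\in\mathbb{Z}_3$. For $0\leq j<t$, forest $i$
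contains a set $S_{i,j}$ of $m_j$ vertices and a set $H_{i,j}$ of $m_{j+1}$
hubs. Distribute $S_{i,j}$ as evenly as possible as children of the hubs in
$H_{i,j}$. For $j<t-1$, make the hubs of $H_{i,j}$ children of the vertices of
$S_{i,j+1}$, one each.

The $3m_t$ hubs in the sets $H_{i,t-1}$ are the \emph{top hubs}. Hang them from
distinct leaves of a sufficiently large complete binary tree with root $r$. Let
$S=\bigcup_{i,j}S_{i,j}$, so that $|S|=n$, and give each vertex of $S$ four
antennas. This completes $T$. Write $B_i=S_{i,0}$.

Let $k_h$ be the number of children of a hub $h$. If $h\in H_{i,j}$, then
$k_h\leq2m_j/m_{j+1}\leq4\mu_j/\mu_{j+1}$. So~(\ref{eq:mu}) gives
\begin{equation}
  \label{eq:hubs}
  k_h\leq8\sqrt{\Delta},\qquad
  \sum_hk_h=n,\qquad
  \sum_hk_h^2\leq24\sum_{j<t}\frac{\mu_j^2}{\mu_{j+1}}\leq96\kappa\Delta.
\end{equation}

\paragraph{The hub chords.}
The \emph{target} of $H_{i,j}$ is $B_{i+1}$ if $j$ is even and $B_{i-1}$ if $j$
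is odd. Join each $h\in H_{i,j}$ by chords to $\Delta-1-k_h$ vertices of the
target. Choose these sets as successive intervals in a cyclic order of the
target, so that any two of its vertices receive the same number of chords from
$H_{i,j}$, to within one. The remaining chords go from $S$ to antennas and are
chosen in the next proof.

\subsection{Analysis}

\begin{lemma}
  \label{lem:build}
  If $\kappa\geq\kappa_0$, the construction can be completed to a
  $(2t+1)$-admissible instance of degree $\Delta$ in which $S$ is a clique of
  $\Gamma$. Hence $F_{2t+1}(\Delta)>4\Delta-100\kappa-3$.
\end{lemma}

\begin{proof}
  Call a pair $\{x,y\}\subseteq S$ \emph{covered} if there is a hub $h$ such
  that $xh$ is a tree edge and $hy$ is a chord. Covered pairs clash. Let $R$ be
  the graph of uncovered pairs on $S$. Let $\lambda(x)$ be the number of hub
  chords at $x$, and put
  \[
    \beta(x)=\Delta-6-\lambda(x).
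  \]
  There are $o(\Delta)$ hubs, so $\beta(x)=(1-o(1))\Delta$. Each $x\in S$ has
  tree degree at most 6, and can therefore accept $\beta(x)$ more chords. We
  shall orient $R$ so that each $x$ has outdegree at most $\beta(x)$. Functions
  on $S$ are extended to subsets by summation.

  \smallskip\noindent\emph{Step 1: the total capacity suffices.}
  Each covered pair comes from just one triple $(x,h,y)$. Indeed, $x$ has at
  most two hubs as tree neighbors, and their targets differ, so $(x,y)$
  determines $h$. If both $(x,y)$ and $(y,x)$ occurred, both vertices would lie
  in $B_0\cup B_1\cup B_2$. But then $x\in B_i$ would force $y\in B_{i+1}$ and
  in turn $x\in B_{i+2}$, which is impossible.

  A hub has $k_h+1$ tree neighbors in $S$, or $k_h$ if it is a top hub. Also
  $\lambda(S)=\sum_h(\Delta-1-k_h)$. By~(\ref{eq:hubs}), the number of covered
  pairs is thus at least
  \[
    \sum_h(k_h+1)(\Delta-1-k_h)-3m_t\Delta
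    \geq n(\Delta-1)+\lambda(S)-99\kappa\Delta.
  \]
  Using $2\Delta\leq n\leq4\Delta-100\kappa$ and $\kappa\geq13$, we obtain
  \begin{equation}
    \label{eq:total}
    \beta(S)-|E(R)|\geq\frac n2(4\Delta-13-n)-99\kappa\Delta\geq0.
  \end{equation}

  \smallskip\noindent\emph{Step 2: $R$ is nearly regular and has large cuts.}
  Let $x\in S$ belong to forest $i$. The ends of a covered pair lie in different
  forests, so $x$ is adjacent in $R$ to all of $B_i-\{x\}$. We claim that $x$
  forms $(1+o(1))\Delta$ covered pairs with each of $B_{i+1}$ and $B_{i-1}$.

  If $x\notin B_i$, then $x$ meets no hub chord. Its parent hub and child hub
  have these two sets as targets, and the claim follows. If $x\in B_i$, its
  covered pairs with $B_{i+1}$ come from the $(1-o(1))\Delta$ chords of its
  parent. Those with $B_{i-1}$ come from the hubs of $H_{i-1,0}$ joined to $x$.
  There are $(1+o(1))m_1\Delta/m_0$ such hubs, each with $(1+o(1))m_0/m_1$
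  children. This proves the claim.

  Thus $x$ has $(1/3+o(1))\Delta$ neighbors in $R$ in each of $B_{i+1}$ and
  $B_{i-1}$. Only $o(\Delta)$ vertices of $S$ lie outside
  $B_0\cup B_1\cup B_2$, so $\deg_R(x)=(2+o(1))\Delta$. Moreover, every other
  vertex of $R$ has at least $(1/3-o(1))\Delta$ neighbors in $B_i$, and hence at
  least $\Delta/4$ neighbors in common with $x$.

  Now partition $S$ into $X$ and $Y$. At least $|X||Y|\Delta/4$ two-edge paths
  of $R$ lead from $X$ to $Y$. Each contains an edge of the cut, and each such
  edge lies on at most $n$ of them. The number of cut edges therefore satisfies
  \begin{equation}
    \label{eq:cut}
    e_R(X,Y)\geq\frac{|X||Y|\Delta}{4n}\geq\frac{\Delta}{8}\min(|X|,|Y|).
  \end{equation}

  \smallskip\noindent\emph{Step 3: the orientation.}
  Put $\delta(x)=\deg_R(x)/2-\beta(x)$. By step 2, $|\delta(x)|\leq\Delta/16$
  once $\kappa_0$ is large. By~(\ref{eq:total}), $\delta(S)\leq0$, so
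  $\delta(X)\leq-\delta(Y)$. Consequently
  $\delta(X)\leq(\Delta/16)\min(|X|,|Y|)$, and~(\ref{eq:cut}) yields
  \[
    e_R(X)=\beta(X)+\delta(X)-\tfrac12e_R(X,Y)\leq\beta(X)
    \qquad\text{for all }X\subseteq S.
  \]
  Make $\beta(x)$ copies of each vertex $x$. The last inequality is Hall's
  condition for matching every edge of $R$ to a copy of one of its ends.
  Directing each edge away from that end gives the required orientation.

  \smallskip\noindent\emph{Step 4: the antenna chords.}
  For each arc $x\to y$, join $x$ to one of the four antennas of $y$. Since
  $n\leq4(\Delta-1)$, we can do this with at most $\Delta-1$ chords per antenna.
  Now all pairs in $S$ clash and all degrees are at most $\Delta$.

  If the top hubs are on level $L$, then all hubs and antennas lie on levels
  $L$ to $L+2t$, while $S$ lies on levels $L+1$ to $L+2t-1$. Every chord joins
  $S$ to a hub or an antenna, so its ends differ in level by at most
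  $2t-1$. \qed
\end{proof}

We next show that no arrangement of the clique achieves a smaller exponent.
Here $\kappa$ need not be large.

\begin{lemma}
  \label{lem:clique}
  Let $t\geq1$, $\Delta\geq3$ and $\kappa=\Delta^{2^{-t}}$. Every
  $(2t+2)$-admissible instance of degree at most $\Delta$ satisfies
  $\omega(\Gamma)\leq4\Delta+1-\kappa/54$.
\end{lemma}

\begin{proof}
  Let $S$ be a clique avoiding $r$, of size $n=4\Delta-K$. It suffices to show
  $K\geq\kappa/54$, so we may assume $n>\Delta/2$. By Theorem~\ref{thm:all},
  $K\geq4$. For each vertex $v$, let $k_v$ be its number of children in $S$, and
  $n_v\leq\Delta$ its number of $G$-neighbors in $S$. Then $\sum_vk_v=n$ and
  $\sum_vn_v\leq\Delta n$.

  Let $W$ be any set of vertices, and let $P$ consist of the vertices of $S$
  having a child in $W$. We count the pairs of $S$ using~(\ref{eq:orient}). For
  fixed $v$, the number of pairs $\{x,y\}$ with $\parent(x)=v$ and
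  $y\in I_1(x)$ is at most
  \[
    \binom{k_v}{2}+k_v(n_v+1-k_v)=k_vn_v+\frac{k_v-k_v^2}{2}.
  \]
  Every remaining pair has the form $\{x,\parent(v)\}$ with $xv$ a chord. Each
  $v\notin W$ accounts for at most $n_v$ of these. The pairs arising from
  $v\in W$ all meet $P$, so there are at most $n|P|$ of them. Hence
  \[
    \binom n2\leq\sum_vk_vn_v+\frac n2-\frac12\sum_vk_v^2
      +\Delta n-\sum_{v\in W}n_v+n|P|.
  \]
  Rearranging, and using $n(K+2)/2\leq3K\Delta$, we obtain
  \begin{equation}
    \label{eq:waste}
    \sum_vk_v(\Delta-n_v)+\frac12\sum_vk_v^2+\sum_{v\in W}n_v
    \leq3K\Delta+4\Delta|P|.
  \end{equation}
  All terms on the left are nonnegative. Taking $W=\emptyset$ gives
  \begin{equation}
    \label{eq:empty}
    \sum_vk_v(\Delta-n_v)\leq3K\Delta,\qquad\sum_vk_v^2\leq6K\Delta.
  \end{equation}

  For an integer $j$, let $M_j$ count the vertices of $S$ on levels at most $j$,
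  and take $W$ to be the set of their parents. Then $|P|\leq M_{j-2}$. Each
  $v\in W$ has $k_v\geq1$, and so contributes at least $\Delta$ to the left side
  of~(\ref{eq:waste}). Thus $|W|\leq3K+4M_{j-2}$. Since $M_j=\sum_{v\in W}k_v$,
  the Cauchy--Schwarz inequality and~(\ref{eq:empty}) give
  \begin{equation}
    \label{eq:rec}
    M_j^2\leq6K\Delta\,(3K+4M_{j-2}).
  \end{equation}

  Let $L$ be least with $M_L>\Delta/2$. Suppose $x\in S$ has level at most
  $L-2t$, and let $v=\parent(x)$. By admissibility, all neighbors of $v$ have
  level at most $L-1$, so $n_v\leq\Delta/2$. The first inequality
  in~(\ref{eq:empty}) now shows that $M_{L-2t}\leq6K$.

  Put $y_i=27K\Delta^{1-2^{-i}}$. We claim that $M_{L-2t+2i}\leq y_i$ for
  $0\leq i\leq t$. The case $i=0$ has just been proved. As $y_i\geq27K$, the
  induction step follows from~(\ref{eq:rec}) and
  \[
    6K\Delta(3K+4y_i)\leq27K\Delta\,y_i=y_{i+1}^2.
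  \]
  At $i=t$ we get $\Delta/2<M_L\leq27K\Delta/\kappa$, so $K>\kappa/54$. \qed
\end{proof}

\begin{theorem}
  \label{thm:main}
  There are absolute constants $c,C>0$ with the following property. Let
  $d\geq3$, $\Delta\geq3$ and $\theta=2^{-\lfloor(d-1)/2\rfloor}$. Then
  \[
    F_d(\Delta)\geq4\Delta-C\Delta^{\theta}.
  \]
  If moreover $\Delta^{\theta}\geq C\log^{10}\Delta$, as holds for fixed $d$ and
  large $\Delta$, then
  \[
    F_d(\Delta)\leq4\Delta-c\Delta^{\theta}.
  \]
\end{theorem}

\begin{proof}
  Put $t=\lfloor(d-1)/2\rfloor$ and $\kappa=\Delta^{\theta}$, so that
  $2t+1\leq d\leq2t+2$. Note that $F_d(\Delta)$ is nondecreasing in $d$.

  If $\kappa\geq\kappa_0$, the lower bound follows from Lemma~\ref{lem:build}.
  Otherwise it is enough to show $F_d(\Delta)\geq4\Delta-100\kappa_0^2-3$. This
  is trivial when $\Delta<\kappa_0^2$. When $\Delta\geq\kappa_0^2$, take the
  largest $t'$ with $\Delta^{2^{-t'}}\geq\kappa_0$. Then $1\leq t'<t$ and
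  $\Delta^{2^{-t'}}<\kappa_0^2$, and we apply Lemma~\ref{lem:build} with $t'$.

  For the upper bound, take a $d$-admissible instance of degree at most $\Delta$
  and let $a=\mad(\Gamma)$. By Theorem~\ref{thm:all}, $a<4\Delta-4$. If
  $a\leq4\Delta-\kappa/108$, the greedy bound gives
  $\chi(\Gamma)\leq4\Delta+1-\kappa/108$. Otherwise, for large enough $C$,
  Lemma~\ref{lem:clique} gives
  \[
    a-\omega(\Gamma)\geq\kappa/108-1\geq\log^{10}(4\Delta)\geq\log^{10}a.
  \]
  Theorem~\ref{thm:kp} then yields
  $\chi(\Gamma)\leq4\Delta+2-\varepsilon\kappa/54$. Taking $C$ large also makes
  $\kappa$ large enough to absorb the additive constants, so both cases give the
  result with $c=\varepsilon/200$. \qed
\end{proof}

In particular, if $d\geq2\lceil\log_2\log_2\Delta\rceil+1$, then
$\Delta^{\theta}\leq2$ and $F_d(\Delta)\geq4\Delta-2C$.

\section{Conclusion}
\label{sec:conc}

The examples in this paper locate the limits of both tasks considered by Joseph
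and DiPippo. A scheduler that must preserve shortest routes to and from the
root needs $2\Delta$ slots in the worst case, which the twice-degree algorithm
already achieves. A scheduler that must accept a given tree needs
asymptotically $4\Delta$, and the number of bands affects only the second-order
term. None of these lower bounds applies when the routes are entirely free.

Some gaps remain. We have determined $F_\infty(\Delta)$ only to within two
colors, and for $d\geq4$ we have found the order of the second term but not its
coefficient. When $d$ grows with $\Delta$, the matching upper bound is proved
only under the logarithmic condition in Theorem~\ref{thm:main}. Finally, our
upper bounds are centralized, and we have not addressed how efficiently the
nodes could reach them on their own.

\end{document}
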